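# A sharp relative-degree bound for Riesz-spectral closed loops on almost every rectangle and box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heat and Schrödinger equations on a rectangle ($d=2$) or a box ($d=3$) are studied, with Neumann boundary conditions, one point actuator and one point sensor. The loop is closed by a strictly proper finite-dimensional compensator. For almost all side lengths and almost all actuator and sensor positions, the closed loop is Riesz-spectral if and only if the relative degree of the compensator is at least $d$. In particular, the Riesz-spectral property known for late-lumped observer-based state feedback can fail at every approximation order. For a residual set of side lengths and almost all positions, it fails for every such compensator with nonzero transfer function.

## 1. Introduction

Riesmeier and Woittennek (2022) show that a boundary control system under finite-dimensional observer-based state feedback is Riesz-spectral (RS). Their theorem treats analytic and hyperbolic plants together; an earlier related result for parabolic plants is due to Curtain (1984). It relies on a condition of Xu and Sallet (1996), which bounds the modal input coefficients by the eigenvalue gaps. This condition is natural in one space dimension. However, a strictly proper compensator attenuates high modes, so one may hope that the conclusion survives when the gaps shrink.

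This article determines how far the conclusion extends to rectangles and boxes with point actuation and point measurement, in the interior or on the boundary. For almost every geometry, the closed loop is RS exactly when

$$\text{relative degree of the compensator}\ \ge\ \text{space dimension}.$$

The order of the compensator and the size of its gains play no role. Below the threshold, the generalized eigenvectors do not even contain a Schauder basis.

To the author's knowledge, such a threshold has not been established before. The Riesz basis criteria of Mityagin and Siegl (2019) assume lower bounds on the gaps which fail here. Baranov and Yakubovich (2016) construct badly behaved rank-one perturbations of abstract selfadjoint operators, whereas here the plant is prescribed and all compensators are classified.

Sufficiency follows the quadratic-closeness method of Guo (2001). Necessity requires isolated pairs of eigenvalues of size $\mu$ at distance $o(\mu^{1-d})$. For almost all rectangles, Blomer et al. (2017) and Blomer and Radziwiłł (2021) reach the distance $\mu^{-1+\varepsilon}$. This is not enough, so the required estimate is proven as an auxiliary lemma.

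Section 2 fixes the system class. Section 3 analyzes the spectrum of the plant. Section 4 contains the theorem and its application to late lumping, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Basic notation

The relations $f\ll g$ and $f=O(g)$ mean $|f|\le Cg$, and $f\asymp g$ means $f\ll g\ll f$. The number of divisors of $k$ is $\tau(k)$. "Almost all" refers to Lebesgue measure.

An operator with compact resolvent is called RS if it has a Riesz basis of generalized eigenvectors, all but finitely many of which are eigenvectors.

### 2.2 System structure

Let $d\in\{2,3\}$, $\alpha\in(0,\infty)^d$ and $\mathcal X=L^2([0,1]^d)$. Let $\mathcal A=\pi^{-2}\sum_i\alpha_i\partial_{z_i}^2-1$ with Neumann boundary conditions. Up to the shift by $-1$, this is the rescaled Laplacian of the box with sides $\pi/\sqrt{\alpha_i}$. Its eigenvalues $-\mu_m$ and orthonormal eigenvectors $\varphi_m$ are given by

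$$\mu_m=1+\sum_i\alpha_im_i^2,\qquad \varphi_m(z)=\prod_{i:\,m_i\ne0}\sqrt2\cos(\pi m_iz_i),\qquad m\in\mathbb N_0^d.$$

There are $O(X^{d/2})$ indices with $\mu_m\le X$. Hence $\sum_m\mu_m^{-\beta}<\infty$ for $\beta>3/2$, and point evaluation is bounded on $D(\mathcal A)$.

The actuator is placed at $\xi\in\Gamma_u$ and the sensor at $\zeta\in\Gamma_y$, with $\zeta\neq\xi$. Each of $\Gamma_u,\Gamma_y$ is either $[0,1]^d$ or one of its sides or edges, and carries the Lebesgue measure of its own dimension. Put

$$b_m=\varphi_m(\xi),\qquad c_m=\varphi_m(\zeta),\qquad g_s=\sum_m\frac{b_m\varphi_m}{s+\mu_m}\in\mathcal X.$$

The Green's function $g_0$ is not in $D(\mathcal A)$. It is continuous away from $\xi$, by even reflection and elliptic regularity. For $x=h+ug_0\in D(\mathfrak A)=D(\mathcal A)\dotplus\mathbb Cg_0$, define

$$\mathfrak Ax=\mathcal Ah,\qquad \mathfrak Rx=u,\qquad \mathfrak Cx=x(\zeta).$$

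The plant is the boundary control system

$$\dot x=\kappa\,\mathfrak Ax+\theta x,\qquad u=\mathfrak Rx,\qquad y=\mathfrak Cx, \tag{1}$$

with $\kappa\ne0$, $\operatorname{Re}\kappa\ge0$ and $\theta\in\mathbb C$. Equivalently, $\dot x=\kappa(\mathcal Ax+\delta_\xi u)+\theta x$. The choice $\kappa=1$ gives a heat equation, and $\kappa=\mathrm i$ a Schrödinger equation.

A compensator is a system

$$\dot p=Fp+By,\qquad u=K^{\mathsf T}p,\qquad p(t)\in\mathbb C^n, \tag{2}$$

with transfer function $H(s)=K^{\mathsf T}(s-F)^{-1}B$. Its relative degree $r\ge1$ is the order of the zero of $H$ at infinity, with $r=\infty$ if $H\equiv0$. The closed-loop operator on $\mathcal X\times\mathbb C^n$ is

$$\mathcal A^{\rm cl}(x,p)=(\kappa\mathfrak Ax+\theta x,\ Fp+B\mathfrak Cx),$$

with the dense domain $\{(x,p)\in D(\mathfrak A)\times\mathbb C^n:\mathfrak Rx=K^{\mathsf T}p\}$.

### 2.3 Results from the literature

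Besides the prime number theorem and the Brun–Titchmarsh inequality, the following results are used.

**(R1)** (Guo, 2001, Theorem 6.3.) Let a densely defined operator on a Hilbert space have compact resolvent, and let $\{z_j\}_{j\ge1}$ be a Riesz basis. Suppose that generalized eigenvectors $\{x_j\}_{j>N}$ satisfy $\sum_{j>N}\|x_j-z_j\|^2<\infty$. Then a tail of $\{x_j\}$ can be completed to a Riesz basis by finitely many generalized eigenvectors.

**(R2)** (Jarník, 1926.) An ellipse or hyperbola contains $O(N^{2/3})$ integer points of a square of side $N\ge1$, with an absolute constant.

**(R3)** (Ford, 2008, Corollary 2 and Theorem 2.) Let $y$ be large and $y\le\sqrt x$. The number of integers in $[1,x]$ with a divisor in $(y,2y]$ is

$$\asymp x(\log y)^{-c_F}(\log\log y)^{-3/2},\qquad c_F=0.0860\ldots$$

The same holds for $(x/2,x]$ in place of $[1,x]$.

**(R4)** Let $\Lambda$ be large and $\exp(\Lambda^{0.69})\le Q\le e^\Lambda$. Let $\Pi_Q(\omega)$ be the mean of $q^{\mathrm i\omega}$ over the primes $q\in(Q,2Q]$. Then

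$$\Pi_Q(\omega)\ll(1+|\omega|)^{-1}\quad(|\omega|\le\Lambda^5),\qquad \Pi_Q(\omega)\ll\Lambda^{-3}\quad(\Lambda^5\le|\omega|\le e^{5\Lambda}).$$

These bounds follow by partial summation, respectively from the prime number theorem with its classical error term and from Matomäki and Radziwiłł (2015, Lemma 2).

**(R5)** (Esseen, 1966; Iwaniec and Kowalski, 2004, Theorem 9.1.) For a real random variable $W$ and complex numbers $w_k$,

$$\Pr(|W|\le\Delta)\ll\Delta\int_{-1/\Delta}^{1/\Delta}|\mathbb Ee^{\mathrm i\omega W}|\,d\omega,\qquad \int_{-T}^T\Big|\sum_{k\le N}w_kk^{\mathrm i\omega}\Big|^2d\omega\ll(T+N)\sum_{k\le N}|w_k|^2.$$

## 3. Spectrum of the plant

### 3.1 Separation of the eigenvalues

Put $\eta=1/100$ and $\ell_X=X^{1-d+\eta}$.

**Lemma 1.** Almost every $\alpha$ has the following properties, where $X$ runs through the powers of two.

(a) For every $\varepsilon>0$, $|\alpha\cdot a|\gg|a|^{1-d-\varepsilon}$ on $\mathbb Z^d\setminus\{0\}$. In particular, the $\mu_m$ are distinct.

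(b) For large $X$, an interval of length $\ell_X$ contains at most two of the values $\mu_m\le X$.

(c) For every $N$ and all large $X$: if $m\ne m'$, $\mu_m,\mu_{m'}\le X$ and $|\mu_m-\mu_{m'}|\le\ell_X$, then

$$|hm_i+h'm_i'|>N\quad\text{for all }i\text{ and all integers }h,h'\text{ with }0<|h|+|h'|\le N. \tag{3}$$

*Proof.* Restrict $\alpha$ to a compact cube in $(0,\infty)^d$. The slab $|\alpha\cdot a|\le\ell$ has measure $O(\ell/|a|)$, so (a) follows from the Borel–Cantelli lemma. By (a), for large $X$,

$$a\ne0,\quad|\alpha\cdot a|\le\ell_X\quad\Longrightarrow\quad|a|\ge X^{1-2\eta}. \tag{4}$$

The slab of such a vector has measure $O(X^{-d+3\eta})$. Call a family of $O(X^{d-4\eta})$ nonzero integer vectors, independent of $\alpha$, *negligible*. By Borel–Cantelli, for almost every $\alpha$ and all large $X$, no member of a negligible family satisfies $|\alpha\cdot a|\le\ell_X$.

Let $a=(m_i^2-m_i'^2)_i$, so that $\mu_m-\mu_{m'}=\alpha\cdot a$ and $|a|\ll X$. If (3) fails, some $a_i$ is confined to $O(X^{1/2})$ values. These vectors are negligible, which proves (c).

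For (b), suppose that a third index $m''$ lies in the same interval, and put $a'=(m_i^2-m_i''^2)_i$. There are three cases.

*Parallel vectors.* Write $a=ke$ and $a'=k'e$, with $e$ primitive and $k\ne k'$ nonzero integers. Applying (4) to $e$ gives $k,k'\ll X^{2\eta}$. Moreover,

$$km_1''^2-k'm_1'^2=(k-k')m_1^2.$$

For fixed $k,k'$ and $m_1\ne0$, (R2) leaves $O(X^{1/3})$ solutions. The case $m_1=0$ gives $O(X^{1/2})$ values of $a_1$. Thus $a_1$ takes $O(X^{5/6+4\eta})$ values, and the family is negligible.

*Nonparallel vectors, $d=2$.* The integer $D=a_1a_2'-a_2a_1'\ne0$ satisfies

$$\alpha_2D=a_1(\alpha\cdot a')-a_1'(\alpha\cdot a)\ll X^\eta.$$

Hence there are $O(X^{3/2+\eta})$ choices of $(a_1,a_1',D)$. Each determines $a_2$ modulo $a_1/g$, where $g=\gcd(a_1,a_1')$ divides $D$. Since $\alpha\cdot a$ is small, $a_1\neq0$ and $a_2\ll|a_1|$. This leaves $O(X^{3/2+2\eta})$ vectors, again a negligible family.

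*Nonparallel vectors, $d=3$.* The vector $w=a\times a'\ne0$ satisfies

$$|\alpha\times w|=|(\alpha\cdot a')a-(\alpha\cdot a)a'|\ll X^{-1+\eta}.$$

For given $w$, this confines $\alpha$ to measure $O(X^{-2+2\eta}|w|^{-2})$. The sum over $|w|\le X$ is $O(X^{-1+2\eta})$. If $|w|>X$, the two slabs intersect in measure $O(\ell_X^2/|w|)=O(X^{-5+2\eta})$, and there are $O(X^{9/2})$ triples of indices. Both totals are summable over $X$. ∎

One further estimate will be needed twice. Let $\mu\ge2$ and let $\mathcal I$ be a set of indices. Suppose that the values $\mu_l\le2\mu$, $l\in\mathcal I$, have distance at least $\ell/2$ from $\mu$, and that at most two of them lie in any interval of length $\ell$. Then

$$\sum_{l\in\mathcal I}\frac{\mu}{\mu_l|\mu_l-\mu|}\ll\mu^{1/2}+\ell^{-1}\log\mu. \tag{5}$$

Indeed, the terms with $\mu_l\notin[\mu/2,2\mu]$ contribute $O(\mu^{1/2})$ by the counting bound of Section 2.2. The others are bounded by a harmonic sum.

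### 3.2 Close pairs

The next proof refines the second-moment argument of Blomer et al. (2017) by averaging over many scales. The short prime factor is borrowed from Matomäki and Radziwiłł (2015), and Step 4 follows the projection argument of Kaufman (1968).

**Lemma 2.** For almost every $\alpha$ there is a sequence of pairs $m\ne m'$ with $\mu_m\to\infty$ and $\mu_m^{d-1}|\mu_m-\mu_{m'}|\to0$.

*Proof.* The set $E$ of such $\alpha$ is a Borel cone. It is preserved when one coordinate is divided by a perfect square, since the old values $\mu_m$ remain in the spectrum. Hence $E$ is invariant under coordinatewise multiplication by squares of positive rationals. This group is dense, so $E$ is null or conull by the Lebesgue density theorem. It therefore suffices to find a set of positive measure in the slice

$$\alpha=(1,t)\quad(d=2),\qquad\alpha=(1,\beta,t),\ \ \beta\in[1,2]\quad(d=3).$$

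*Step 1: random integers with two balanced factors.* Let $\Lambda$ be a large integer, $j_0=\lceil\Lambda^{0.7}\rceil$, $\bar Q=4^{j_0}$ and $I=(2^{j_0},\bar Q]$. For a scale $X\in[e^\Lambda,e^{2\Lambda}]$, choose $Q$ uniformly from $\{2^j:j_0\le j<2j_0\}$. Then choose, independently and uniformly,

- a prime $q\in(Q,2Q]$;
- an integer $k\in(X/Q,2X/Q]$ which has a divisor in $(y,2y]$, where $y=\sqrt X/Q$, and has at most $\log\Lambda$ prime divisors in $I$.

The product $a=qk\in(X,4X]$ has a factorization into two integers not exceeding $4\sqrt X$.

Put $\rho=\Lambda^{-c_F}(\log\Lambda)^{-3/2}$. The reciprocals of the primes in $I$ sum to less than one. The last restriction on $k$ therefore removes at most $(2X/Q)/\lfloor\log\Lambda\rfloor!=o(\rho X/Q)$ integers. By (R3), there are $\asymp\rho X/Q$ admissible $k$. Each value of $a$ arises from at most $1+\log\Lambda$ primes $q$, so

$$\max_{a_0}\Pr(a=a_0)\ll\frac{\log\Lambda}{\rho X}\ll\frac{\Lambda^{0.09}}X. \tag{6}$$

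If $g\le\Lambda$ divides $a$, then $g\mid k$, and $k/g$ has a divisor in $(y/e,2y/e]$ for some $e\mid g$. Thus (R3) gives $\Pr(g\mid a)\ll\tau(g)/g$. For $g>\Lambda$, (6) gives $\Pr(g\mid a)\ll\Lambda^{0.09}/g$.

Let $a_1,\dots,a_d$ be independent copies of $a$. Summing the squares of these bounds over $g>\log\Lambda$ shows that the event $\mathcal G=\{\gcd(a_1,a_2)\le\log\Lambda\}$ has probability $1-o(1)$.

*Step 2: reduction to overlap estimates.* Put $Z_X=a_1/a_2$ for $d=2$ and $Z_X=(a_1+\beta a_2)/a_3$ for $d=3$. On the slice, define

$$\Phi_X(\alpha)=\frac1{2\Delta_X}\Pr\big(|t-Z_X|\le\Delta_X,\ \mathcal G\big),\qquad\Delta_X=\frac{X^{-d}}{\log\Lambda}.$$

Then $\int\Phi_X=1-o(1)$, and $\Phi_X$ vanishes unless $1/5\le t\le13$.

Suppose $\Phi_X(\alpha)>0$, and take a corresponding outcome with balanced factorizations $a_i=u_iv_i$. Set $(m_i,m_i')=(u_i+v_i,|u_i-v_i|)$ for $i<d$, and reverse the two entries for $i=d$. Then

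$$\mu_m\asymp X,\qquad|\mu_m-\mu_{m'}|=4a_d|Z_X-t|\le16X^{1-d}/\log\Lambda. \tag{7}$$

It will be shown that

$$\int\Phi_X^2\ll\Lambda^{0.28},\qquad\int\Phi_X\Phi_Y\ll1\quad\text{for scales }Y\ge\bar Q^2X. \tag{8}$$

Granting this, let $\Phi$ be the mean of $\Phi_X$ over $X=e^\Lambda\bar Q^{2j}$, $1\le j\le\lceil\Lambda^{0.28}\rceil$. For large $\Lambda$ these scales are below $e^{2\Lambda}$. Then $\int\Phi\to1$ and $\int\Phi^2\ll1$. By Cauchy–Schwarz, the sets $\{\Phi>0\}$ have measure bounded below, and they lie in a fixed bounded set. The points belonging to infinitely many of them thus have positive measure. By (7), these points lie in $E$.

To prove (8), let $X\le Y$, and mark an independent sample at scale $Y$ by a prime. Then

$$\int\Phi_X\Phi_Y\,dt\le\Delta_X^{-1}\Pr\big(|Z_X-Z_Y'|\le2\Delta_X,\ \mathcal G\big). \tag{9}$$

If $X=Y$ and $\mathcal G$ holds, only $O(\log\Lambda)$ outcomes $(a_i')$ are parallel to $(a_i)$. By (6), their contribution to (9) is $O(\Lambda^{0.27}\log^2\Lambda)$, which is admissible.

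*Step 3: the case $d=2$.* For $X=Y$, nonparallel outcomes satisfy $|Z_X-Z_X'|\ge1/(16X^2)>2\Delta_X$ and do not contribute.

Let $Y\ge\bar Q^2X$, $T=1/\Delta_X$ and $\psi_X(\omega)=\mathbb Ea^{\mathrm i\omega}$. The first inequality of (R5), applied to $\log Z_X-\log Z_Y'$, bounds (9) by a constant times

$$\int_{-T}^T|\psi_X\psi_Y|^2\,d\omega.$$

By convexity it suffices to bound this integral with $Q$ fixed in the sample at scale $Y$. Then $\psi_Y=\Pi_QM$, where $M(\omega)=\mathbb Ek^{\mathrm i\omega}$. By (R4), the range $|\omega|\le\Lambda^5$ contributes $O(1)$, and $|\Pi_Q|^2\ll\Lambda^{-6}$ on the remaining range.

The product $\psi_XM$ has the form $\sum_{j\le8N}w_jj^{\mathrm i\omega}$, with $N=XY/Q\ge T$ and $w_j\ll\tau(j)\Lambda^{0.18}/N$. Since $\sum_{j\le 8N}\tau(j)^2\ll N\Lambda^3$, (R5) gives $\int_{-T}^T|\psi_XM|^2\ll\Lambda^4$. This proves (8).

*Step 4: the case $d=3$.* Let $R$ be the distance between $(a_1,a_2)/a_3$ and $(a_1',a_2')/a_3'$. For $R>0$, the values of $\beta$ with $|Z_X-Z_Y'|\le2\Delta_X$ have measure $O(\Delta_X/R)$. Integrating (9) over $\beta$ gives

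$$\int\Phi_X\Phi_Y\ll\Delta_X^{-1}\Pr(R=0,\ \mathcal G)+\mathbb E[R^{-1};R>0]. \tag{10}$$

The event $R\le\varepsilon$ confines the primes $q$ in $a_1$ and $a_2$ to intervals of relative length $O(\varepsilon)$, once everything else is fixed. By Brun–Titchmarsh, $\Pr(R\le\varepsilon)\ll\varepsilon^2$ for $\varepsilon\ge1/\Lambda$.

For arbitrary $\varepsilon\ge0$, the event implies $|a_ia_3'-a_i'a_3|\le h:=16\varepsilon XY$ for $i=1,2$. Fix $a_3,a_3'$, with greatest common divisor $g$. The difference $a_ia_3'-a_i'a_3$ takes $O(1+h/g)$ values, each for $O(g)$ pairs $(a_i,a_i')$. Summing $(g+h)^2$ over $a_3,a_3'$ gives $O(X^2Y+XYh^2)$ outcomes. By (6),

$$\Pr(R\le\varepsilon)\ll\Lambda^{0.54}\big(\varepsilon^2+X^{-1}Y^{-2}\big).$$

A positive $R$ is at least $1/(16XY)$. Summation over dyadic ranges therefore bounds the last term of (10) by

$$O\big(1+\Lambda^{0.54}(\Lambda^{-1}+Y^{-1})\big)=O(1).$$

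The first term was treated in Step 2 for $X=Y$. For $Y\ge\bar Q^2X$ it is $O(\Lambda X^2/Y^2)=O(1)$. This proves (8). ∎

### 3.3 Critical sequences

For a pair $(m,m')$, write

$$\mu=\mu_m,\qquad\gamma=\mu_{m'}-\mu_m,\qquad S=\sum_{l\ne m,m'}\frac{\mu}{\mu_l|\mu_l-\mu|}.$$

A sequence of pairs is called *$r$-critical* if $\mu\to\infty$, $\gamma>0$, $\gamma(\mu^r+S)\to0$, and (3) holds eventually for every $N$.

**Lemma 3.** Almost every $\alpha$ has a $(d-1)$-critical sequence. Every $\alpha$ in a dense $G_\delta$ set has a sequence which is $r$-critical for all finite $r$.

*Proof.* Let $\alpha$ satisfy Lemmas 1 and 2. Order the pairs of Lemma 2 so that $\gamma>0$, and let $X$ be the power of two in $[2\mu,4\mu)$. Eventually $\gamma\le\ell_X/2$, so Lemma 1(c) gives (3). By Lemma 1(b), all other $\mu_l$ have distance at least $\ell_X/2$ from $\mu$, and (5) gives $S\ll\mu^{d-1-\eta}\log\mu$. The first claim follows.

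Let $U_N$ consist of those $\alpha$ having a pair with $\mu>N$, $0<\gamma(\mu^N+S)<1/N$ and (3). Since $S$ is continuous in $\alpha$ wherever it is finite, $U_N$ is open.

For density, take $\alpha$ as in the first paragraph and a late pair of its sequence. Write $\gamma=\alpha\cdot a$ and set $\alpha^*=\alpha-\gamma a/|a|^2$. Lemma 1(a) gives $|a|\gg\mu^{1-\eta/2}$. In passing from $\alpha$ to $\alpha^*$, each $\mu_l$ changes by $O(\mu_l\gamma/|a|)$, which is $o(\ell_X)$ for $\mu_l\le2\mu$. At $\alpha^*$ the pair therefore coincides, but no third value joins it. So $S$ is finite there, and $\alpha^*$ lies in the closure of $U_N$. Since $\alpha^*\to\alpha$ along the sequence, $U_N$ is dense. The set $\bigcap_NU_N$ has the required property. ∎

## 4. Properties of the closed-loop system

The operator $\kappa^{-1}(\mathcal A^{\rm cl}-\theta)$ is the closed loop for $\kappa=1$, $\theta=0$ and a compensator with transfer function $H(\kappa s+\theta)$. This substitution preserves the relative degree, the generalized eigenvectors and the Riesz projections. The computations below therefore use $\kappa=1$ and $\theta=0$.

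### 4.1 Resolvent

The transfer function of the plant is

$$G(s)=\mathfrak Cg_s=G(0)-\sum_l\frac{s\,b_lc_l}{\mu_l(s+\mu_l)}. \tag{11}$$

Let $s\notin\sigma(\mathcal A)\cup\sigma(F)$ and $H(s)G(s)\ne1$. The equation $(s-\mathcal A^{\rm cl})(x,p)=(f,v)$ has the unique solution

$$\begin{gathered}x=(s-\mathcal A)^{-1}f+ug_s,\qquad p=(s-F)^{-1}(v+B\mathfrak Cx),\\ u=\frac{H(s)\,\mathfrak C(s-\mathcal A)^{-1}f+K^{\mathsf T}(s-F)^{-1}v}{1-H(s)G(s)}.\end{gathered}$$

By dominated convergence, $G(s)=o(s)$ as $s\to+\infty$, so such $s$ exist. The resolvent is a finite-rank perturbation of $(s-\mathcal A)^{-1}\oplus0$ and hence compact.

For $H\not\equiv0$ put $\chi=1/H-G$. Let $\nu\notin\sigma(\mathcal A)\cup\sigma(F)$ be a simple zero of $\chi$. The resolvent then has a simple pole at $\nu$ with a residue $\mathcal P_\nu$ of rank one. Thus $\nu$ is an algebraically simple eigenvalue with Riesz projection $\mathcal P_\nu$. Testing on both sides with $(\varphi_m,0)$ yields, for every $m$,

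$$\|\mathcal P_\nu\|\ge\frac{|b_mc_m|}{|\nu+\mu_m|^2\,|\chi'(\nu)|}. \tag{12}$$

### 4.2 The threshold for the relative degree

**Theorem 4.** Consider the plant (1) with $d\in\{2,3\}$ and a compensator (2) of relative degree $r$.

(i) For almost every $\alpha$, all $\xi\ne\zeta$ and every compensator with $r\ge d$, the operator $\mathcal A^{\rm cl}$ is RS. It generates a $C_0$-semigroup with spectrum-determined growth.

(ii) For almost every $\alpha$, almost every $(\xi,\zeta)\in\Gamma_u\times\Gamma_y$ and every compensator with $r<d$, the Riesz projections of the algebraically simple eigenvalues of $\mathcal A^{\rm cl}$ are not uniformly bounded. No Schauder basis consists of generalized eigenvectors of $\mathcal A^{\rm cl}$.

(iii) For every $\alpha$ in a dense $G_\delta$ set and almost every $(\xi,\zeta)$, the conclusion of (ii) holds for every compensator with $H\not\equiv0$.

The exceptional sets do not depend on the compensator, on $\kappa$ or on $\theta$.

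*Proof of (i).* Let $\alpha$ satisfy Lemma 1(a). Let $\mu=\mu_m$ be large and put $\varrho=\mu^{1-d-1/10}$. The values $\mu_l\le2\mu$ are then $2\varrho$-separated. On the disk $|s+\mu|\le\varrho$, (5) and (11) give

$$G_m(s):=G(s)-\frac{b_mc_m}{s+\mu}\ll\varrho^{-1}\log\mu,\qquad H(s)\ll\mu^{-d}.$$

Hence $HG_m=o(1)$ and $H=o(\varrho)$. By Rouché's theorem, the equation

$$(s+\mu)(1-HG_m)=b_mc_mH$$

has a solution $\nu_m$ in the disk. With $H$ and $G_m$ evaluated at $\nu_m$, define

$$y_m=\frac{c_m}{1-HG_m},\qquad u_m=Hy_m,$$

$$x_m=\varphi_m+u_m\sum_{l\ne m}\frac{b_l\varphi_l}{\nu_m+\mu_l},\qquad p_m=(\nu_m-F)^{-1}By_m.$$

Since $\nu_m+\mu=b_mu_m$, one has $\mathfrak Ax_m=\nu_mx_m$. Moreover, $\mathfrak Rx_m=u_m=K^{\mathsf T}p_m$ and $\mathfrak Cx_m=c_m+u_mG_m=y_m$. Thus $(x_m,p_m)$ is an eigenvector, and

$$\|x_m-\varphi_m\|^2+|p_m|^2\ll\mu^{-2d}\varrho^{-2}+\mu^{-2}\ll\mu_m^{-9/5}.$$

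This bound is summable. Apply (R1) to the orthonormal basis formed by the $(\varphi_m,0)$ and the unit vectors of $\mathbb C^n$. It follows that $\mathcal A^{\rm cl}$ is RS.

For general $\kappa$ and $\theta$, the operator is therefore similar to the direct sum of a matrix and a diagonal operator with entries $\theta-\kappa\mu_m+o(1)$. Their real parts are bounded above, which gives the remaining assertions.

*Proof of (ii) and (iii).* By Lemma 3, it suffices to treat an $\alpha$ with an $r_0$-critical sequence and all compensators with $r\le r_0$. Pass to a subsequence on which all $m_i,m_i'$ are nonzero and have constant parity.

*Step 1: choice of the positions.* Let $\Theta$ be the vector of the angles

$$\pi m_i\xi_i,\quad\pi m_i'\xi_i,\quad\pi m_i\zeta_i,\quad\pi m_i'\zeta_i\pmod{2\pi},$$

formed with those coordinates which vary on $\Gamma_u$ and $\Gamma_y$. A nontrivial character of the torus, evaluated at $\Theta$, is an exponential in $(\xi,\zeta)$. Its frequency tends to infinity by (3). By the Riemann–Lebesgue lemma and uniform approximation,

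$$\int_Wf(\Theta)\longrightarrow|W|\cdot\operatorname{mean}(f)$$

for every measurable $W\subset\Gamma_u\times\Gamma_y$ and every continuous $f$ on the torus. Hence the positions for which $\Theta$ eventually avoids a given nonempty open set form a null set. Using a countable base, it follows that for almost every $(\xi,\zeta)$ every point of the torus is a limit point of $\Theta$.

The fixed coordinates contribute constant factors $\pm\sqrt2$ to the eigenfunctions. Consequently every point of $[-2,2]^4$ is a limit point of $(b_m,b_{m'},c_m,c_{m'})$. Fix such positions. This choice does not involve the compensator.

*Step 2: rescaling at a close pair.* Let $0<\varepsilon<1$ and select a subsequence with

$$(b_m,b_{m'},c_m,c_{m'})\to(1,1,1,-1-\varepsilon).$$

Put $s=-\mu+\gamma z$ with $z$ bounded. Since $\gamma S\to0$, eventually $|s+\mu_l|\ge|\mu_l-\mu|/2$ for all $l\ne m,m'$. Therefore (11) gives

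$$G(s)=\frac{b_mc_m}{\gamma z}+\frac{b_{m'}c_{m'}}{\gamma(z+1)}+O(1+S).$$

Also $\gamma/H(s)\ll\gamma\mu^{r_0}\to0$. Thus the compensator disappears in the limit:

$$\gamma\chi(-\mu+\gamma z)\longrightarrow-\frac1z+\frac{1+\varepsilon}{z+1},$$

locally uniformly on $\mathbb C\setminus\{0,-1\}$. The limit has a simple zero at $z=1/\varepsilon$, with derivative $\varepsilon^3/(1+\varepsilon)$. By Hurwitz's theorem, $\chi$ has simple zeros $\nu\notin\sigma(\mathcal A)\cup\sigma(F)$ with

$$\frac{\nu+\mu}\gamma\to\frac1\varepsilon,\qquad\gamma^2\chi'(\nu)\to\frac{\varepsilon^3}{1+\varepsilon}.$$

Now (12) gives $\liminf\|\mathcal P_\nu\|\ge(1+\varepsilon)/\varepsilon$. As $\varepsilon$ is arbitrary, the projections are not uniformly bounded.

Finally, suppose that there is a Schauder basis of generalized eigenvectors. Each $\mathcal P_\nu$ has rank one and annihilates the basis vectors belonging to other eigenvalues, so it is a coordinate projection. The coordinate projections of a Schauder basis are uniformly bounded, a contradiction. ∎

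### 4.3 Application to observer-based state feedback

Apply the scheme of Riesmeier and Woittennek (2022) to (1), with a bounded feedback gain $\mathcal K$, a bounded observer gain $\mathcal L$ and vanishing unbounded parts. Retaining the first $n$ modes gives a compensator of the form

$$\dot p=\hat Ap+\hat Bu+L(\hat C^{\mathsf T}p+\hat cu-y),\qquad u=K^{\mathsf T}p. \tag{13}$$

The entries of $K$ and $L$ are $\mathcal K\varphi_m$ and $\langle\mathcal L,\varphi_m\rangle$. Whatever the output correction $\hat c$ is, $H(s)=-K^{\mathsf T}L/s+O(s^{-2})$. Theorem 4 therefore has the following consequence.

**Corollary 5.** For almost all $\alpha$ and $(\xi,\zeta)$, the closed loop of (1) and (13) is not RS whenever $K^{\mathsf T}L\ne0$. For $d=2$ it is RS if and only if $K^{\mathsf T}L=0$. For $d=2,3$, inserting $d-1$ first-order lags between compensator and plant always yields an RS closed loop.

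*Example.* Consider the insulated heat equation, $\kappa=\theta=1$, with a geometry as in Corollary 5. Let

$$\mathcal Kx=-k_{\rm c}\langle x,\varphi_0\rangle,\qquad\mathcal L=-k_{\rm o}\varphi_0,\qquad0<k_{\rm c},k_{\rm o}<\min_i\alpha_i.$$

The state feedback moves the eigenvalue $0$ to $-k_{\rm c}$ and leaves all other eigenpairs unchanged. The eigenvector $\varphi_0$ is replaced by $g_{-1-k_{\rm c}}$, whose $\varphi_0$-coefficient is nonzero. The same holds, with $\zeta$ and $k_{\rm o}$, for the adjoint of the observer error operator. Both desired operators are thus RS and exponentially stable, with simple eigenvalues, and the plant has simple eigenvalues as well.

Nevertheless, $K^{\mathsf T}L=k_{\rm c}k_{\rm o}\ne0$ for every $n\ge1$. The closed loop is not RS at any approximation order, although both gains are represented exactly.

This does not contradict Riesmeier and Woittennek (2022). Their spectral assumptions hold here except for the Xu–Sallet condition. That condition fails because the modal input coefficients $b_m(\mu_m-1)/(\mu_m-1-k_{\rm c})$ of the desired system tend to one along pairs whose gap tends to zero.

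## 5. Conclusion

For point-controlled heat and Schrödinger equations on almost every rectangle or box, with almost every placement of actuator and sensor, a strictly proper finite-dimensional compensator gives an RS closed loop exactly when its relative degree is at least $d$. Hence the Xu–Sallet condition cannot be dropped from the closed-loop theorem for late lumping, and raising the approximation order does not replace it. Additional roll-off does replace it for almost all side lengths, but not on a residual set of them.

The negative statements concern expansions in individual closed-loop modes. They do not assert instability or a failure of spectrum-determined growth, and they do not exclude expansions in which nearby eigenvalues are grouped.

## References

Baranov, A.D. and Yakubovich, D.V. (2016). Completeness and spectral synthesis of nonselfadjoint one-dimensional perturbations of selfadjoint operators. *Adv. Math.*, 302. arXiv:1212.5965.

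Blomer, V., Bourgain, J., Radziwiłł, M., and Rudnick, Z. (2017). Small gaps in the spectrum of the rectangular billiard. *Ann. Sci. Éc. Norm. Supér.*, 50. arXiv:1604.02413.

Blomer, V. and Radziwiłł, M. (2021). Small gaps in the spectrum of tori: asymptotic formulae. arXiv:2108.11162.

Curtain, R.F. (1984). Finite dimensional compensators for parabolic distributed systems with unbounded control and observation. *SIAM J. Control Optim.*, 22.

Esseen, C.G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5.

Ford, K. (2008). The distribution of integers with a divisor in a given interval. *Ann. of Math.*, 168. arXiv:math/0401223.

Guo, B.Z. (2001). Riesz basis approach to the stabilization of a flexible beam with a tip mass. *SIAM J. Control Optim.*, 39.

Iwaniec, H. and Kowalski, E. (2004). *Analytic Number Theory*. American Mathematical Society.

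Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*, 24.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15.

Matomäki, K. and Radziwiłł, M. (2015). A note on the Liouville function in short intervals. arXiv:1502.02374.

Mityagin, B. and Siegl, P. (2019). Local form-subordination condition and Riesz basisness of root systems. *J. Anal. Math.*, 139. arXiv:1608.00224.

Riesmeier, M. and Woittennek, F. (2022). Late lumping of observer-based state feedback for boundary control systems. arXiv:2211.13784.

Xu, C.Z. and Sallet, G. (1996). On spectrum and Riesz basis assignment of infinite-dimensional linear systems by bounded linear feedbacks. *SIAM J. Control Optim.*, 34.
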